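# A Short Proof for Point-Target Defense with a Slow Defender

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper revisits the planar game in which a slow defender with a capture disk protects a static point from a faster attacker. Das, Dorothy, Bell and Shishika derived its barrier and winning strategies from numerically computed trajectories and a conjecture on how these trajectories join. We give an elementary proof that needs neither. A linear change of variables replaces the players by two points that always have equal speeds. One explicit function, together with the straight-line arrival times, then determines the winner at every state off the barrier. As in the original work, the attacker uses the defender's current heading only while it is on the capture circle. The original formula for the natural barrier omits the capture radius, and we prove the theorem with this corrected.

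## I. Introduction

Target-defense games go back to Isaacs [1]. When the defender is faster and captures at a point, many of them can be solved by following the center and radius of the Apollonius circle [2]. A slower defender relies on a capture radius, and its opponent may have to slide along the capture circle. Hagedorn and Breakwell analyzed such motion for an evader passing between two pursuers [3]. It also appears in the defense of a target area [4], and in play against a defender that runs straight to the target [5].

The closest work is that of Das, Dorothy, Bell and Shishika [6]. Their main result [6, Theorems 3 and 4] gives each player a winning strategy on its side of a barrier. They optimize the defender's heading on the capture circle numerically, integrate the resulting motion, and extend it backward along tangents. The last step rests on their Conjecture 1. We know of no other proof of the result.

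The proof given here differs in three ways. First, a single function in closed form replaces the two-parameter family of trajectories. Second, one formula for its derivative serves both players, on and off the capture circle, so no junction condition is needed. Third, the proof shows that the win occurs in finite time, and it covers the singular surface, whose treatment is left open in [6].

The three phases of play and the strategies are those of [6], and the distance-keeping control goes back to [3]. Our change of variables follows the center and radius of the Apollonius circle, as in [2]. The involute function $g$ below is familiar from perimeter defense on a circle [7], [8]. The contribution is the observation that, in these variables, a difference of two such functions solves the slow-defender game.

Section II formulates the game, and Section III treats the states decided by straight motion. Section IV introduces the function, and Section V proves the two theorems. Section VI checks that the barrier and the strategies are those of [6].

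## II. Problem Formulation

The target is the origin of the plane. The attacker's position $a$ and the defender's position $d$ obey

$$\dot a=u,\qquad \dot d=\nu v,\qquad |u|=|v|=1,$$

where $0<\nu<1$ and the headings $u,v$ are measurable in time. We scale lengths so that the capture radius is $r=1$. *Capture* means that $R\triangleq|a-d|<1$. All states considered have $R\ge1$ and $|d|\ge1$.

The attacker wins if it reaches the origin, uncaptured, strictly before $|d|=1$. The defender wins if it achieves capture or $|d|=1$ strictly before $a=0$. Play ends in a tie on the set $\mathcal C=\{a=0,\ |d|=1\}$.

Both players observe the state. As in [6], the attacker may also use $v$ while $R=1$. A strategy *wins* if every play consistent with it is won in finite time, whatever the opponent's control. The existence of plays is addressed in Section V-C.

We write $\hat x=x/|x|$, let $x^\perp$ be the counterclockwise quarter turn of $x$, and put $x\times x'=x^\perp\cdot x'$. Angles $\angle(x,x')$ lie in $[0,\pi]$. Set

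$$n=-\hat a,\qquad \alpha=\angle(a,d),\qquad \beta=\arccos\nu .$$

The proof uses the variables

$$z=a-d,\qquad y=\nu a-d/\nu,\qquad Y=|y|,$$

from which the positions are recovered by

$$\nu y-z=(1-\nu^2)|a|\,n,\qquad \nu z-y=(1-\nu^2)\,d/\nu. \tag{1}$$

The Apollonius circle of the players has center $-\nu y/(1-\nu^2)$ and radius $\nu|z|/(1-\nu^2)$.

## III. Dominance Regions

The straight-line arrival times are compared by

$$N\triangleq|d|-1-\nu|a| .$$

Call a state *blocked* if the defender could intercept the attacker's straight run, that is, if

$$Q(\tau)\triangleq|z+\tau n|^2-(1+\nu\tau)^2<0\quad\text{for some }\tau\in[0,|a|].$$

This is an open condition, and states with $a=0$ are not blocked. In the terms of [6], the target lies in the attacker's dominance region when $N>0$ and the state is not blocked. Grazing the capture circle is allowed, as in [6, Remark 3].

**Lemma 1.**

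(a) *If $N<0$, the defender wins by moving straight to the target.*

(b) *If $N>0$ and the state is not blocked, the attacker wins by moving straight to the target.*

(c) *If $N>0$ and the state is blocked, then*

$$R\le1+2|a|,\qquad z\cdot n\le\nu,\qquad y\cdot n\ge1. \tag{2}$$

*Proof.* The straight runs take times $(|d|-1)/\nu$ and $|a|$, which gives (a). At time $\tau$ of the attacker's run, the separation is at least $|z+\tau n|-\nu\tau$, which gives (b).

In (c), the first bound follows from $Q(\tau)<0$ and the triangle inequality. The function $Q$ is convex, nonnegative at $0$ and $|a|$, and negative somewhere between. Hence $Q'(0)<0<Q'(|a|)$. Here $Q'(0)=2(z\cdot n-\nu)$, and (1) gives $Q'(|a|)=2\nu(y\cdot n-1)$. ∎

## IV. The Blocking Game

### A. Two Points with Equal Speeds

Any two vectors $\xi,\eta$ satisfy

$$|\nu\xi-\eta|^2-|\xi-\nu\eta|^2=(1-\nu^2)\left(|\eta|^2-|\xi|^2\right). \tag{3}$$

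Since $\dot y=\nu u-v$ and $\dot z=u-\nu v$, it follows that $|\dot y|=|\dot z|$ for all headings. The game is thus a race between two equally fast points, in which $z$ must avoid the open unit disk. For $\rho\ge1$ define

$$\vartheta(\rho)=\arccos(1/\rho),\qquad g(\rho)=\sqrt{\rho^2-1}-\vartheta(\rho).$$

Then $g(1)=0$ and $g'=\sin\vartheta$, so $g$ is increasing and convex. On the set $\Omega=\{Y>R\}=\{|d|>\nu|a|\}$, let $\psi=\angle(z,y)$ and

$$\boxed{F\triangleq g(Y)-g(R)-\psi-g(1/\nu).}$$

Note that $\psi=0$ when $a=0$, and that $F=0$ on $\mathcal C$.

Let $\sigma=\pm1$ be the sign of $z\times y=(1/\nu-\nu)\,d\times z$. Either sign is allowed when this product vanishes. The unit vector

$$e(x)=-g'(|x|)\,\hat x+\sigma\hat x^\perp/|x|$$

points from $x$ along a tangent to the unit circle. Put $p=e(z)$ and $q=e(y)$. By (3), the vectors $p-\nu q$ and $\nu p-q$ have the same length $m\in[1-\nu,1+\nu]$. We may therefore define the headings

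$$u^*=\frac{p-\nu q}{m},\qquad v^*=\frac{\nu p-q}{m}.$$

**Lemma 2.** *Along any play in $\Omega$, at almost every time,*

$$\dot F=p\cdot\dot z-q\cdot\dot y=m\,(u\cdot u^*-v\cdot v^*). \tag{4}$$

*In particular, $v=v^*$ makes $F$ nonincreasing, and $u=u^*$ makes it nondecreasing.*

*Proof.* When $0<\psi<\pi$, we have

$$\dot\psi=\sigma\left(\frac{y\times\dot y}{Y^2}-\frac{z\times\dot z}{R^2}\right). \tag{5}$$

Both sides vanish at almost every time with $\psi\in\{0,\pi\}$, because a Lipschitz function has zero derivative almost everywhere on a level set. Now differentiate $F$ and substitute. ∎

**Lemma 3.**

(a) *If $N\ge0$, then the state lies in $\Omega$, $Y\ge1/\nu$, and $F\ge-\psi$. The last inequality is strict if $N>0$.*

(b) *In $\Omega$, we have $-d\cdot v^*\ge c\sqrt{Y^2-1}$, where $c=\nu(1-\nu)/(1+\nu)^2$.*

(c) *In $\Omega$, if $a\ne0$, then $n\cdot u^*+\hat d\cdot v^*\le0$.*

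*Proof.* (a) Apply (3) to $(a,d/\nu)$, and use $Y+R\le(1+\nu)(|a|+|d|/\nu)$. This gives $Y-R\ge(1/\nu-1)(N+1)$. By convexity, $g(Y)-g(R)\ge g(1/\nu)-g(1)$, strictly if $N>0$.

(b) Expanding the product and using $Y>R$,

$$\begin{aligned}
(y-\nu z)\cdot(\nu p-q)
&=Yg'(Y)+\nu^2Rg'(R)-\nu\big(Yg'(R)+Rg'(Y)\big)\cos\psi\\
&\qquad+\nu\,(Y/R-R/Y)\sin\psi\\
&\ge (Y-\nu R)\big(g'(Y)-\nu g'(R)\big)\ \ge\ (1-\nu)^2\sqrt{Y^2-1}.
\end{aligned}$$

The claim follows from (1) and $m\le1+\nu$.

(c) The equality $z\times p=\sigma=y\times q$ rearranges to $\nu\,a\times u^*=d\times v^*$. Since $|d|>\nu|a|$, we get $|\hat d\times v^*|\le|n\times u^*|$. Hence $|n\cdot u^*|\le|\hat d\cdot v^*|$, and $\hat d\cdot v^*<0$ by (b). ∎

### B. Equal Arrival Times

For a unit vector $b$, let $\ell_b(x)=g(|x|)+\angle(x,b)$ for $|x|\ge1$. We use two facts about this function.

- It is 1-Lipschitz on the half-plane $x\cdot b\ge1$, because its gradient has unit length off the ray through $b$.
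- If $x\cdot b\le1$, then $\ell_b(x)$ is the length of a path from $x$ to $b$: a tangent of length $\sqrt{|x|^2-1}$, followed by an arc of length $\angle(x,b)-\vartheta(|x|)$. Hence $\ell_b(x)\ge|x-b|$, strictly if $x\cdot b<1$.

The *straight race* is the play in which both players head directly for the target.

**Lemma 4.** *Let $N=0$ and $a\ne0$.*

(a) *If $\alpha\ge\beta$, then $F\ge0$.*

(b) *If $\alpha<\beta$, then $F<0$, and the straight race ends in capture.*

(c) *If $y\cdot n\ge1$, then $F\le0$.*

*Proof.* Put $b=-\hat d$, so that $n\cdot b=\cos\alpha$. Since $N=0$,

$$z=b+|a|(\nu b-n),\qquad y=b/\nu+|a|(b-\nu n). \tag{6}$$

In the straight race, $b$ and $n$ are fixed, $|a|$ decreases to zero, and

$$R^2=1+2|a|(\nu-\cos\alpha)+|a|^2|\nu b-n|^2 .$$

Thus capture occurs exactly when $\alpha<\beta$. If $\alpha\ge\beta$, the race ends on $\mathcal C$, where $F=0$. By (4) and Lemma 3(c), $F$ does not increase on the way. This proves (a).

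Now let $\alpha\le\beta$, so that $z\cdot b\le1$ and $y\cdot b\ge1/\nu$. By (3) and (6), $|y-b/\nu|=|z-b|$. Since $\psi\ge\angle(z,b)-\angle(y,b)$,

$$F\le\ell_b(y)-\ell_b(b/\nu)-\ell_b(z)\le|y-b/\nu|-|z-b|=0 .$$

The second inequality is strict if $\alpha<\beta$, which proves (b). Finally, (6) gives $y\cdot n-1=(1/\nu+|a|)(\cos\alpha-\nu)$. So $y\cdot n\ge1$ means $\alpha\le\beta$, and (c) follows. ∎

## V. Barrier and Security Strategies

### A. Barrier Surface

Partition the state space into

$$\begin{aligned}
\mathcal R_A&=\{N>0,\ F>0\},\\
\mathcal R_D&=\{N<0\}\cup\{N\ge0,\ F<0\},\\
\mathcal B&=\{N\ge0,\ F\ge0,\ NF=0\}.
\end{aligned}$$

The sets $\mathcal R_A$ and $\mathcal R_D$ are relatively open. For fixed $d$ with $|d|>1$, the position $a=0$ belongs to $\mathcal R_A$ by Lemma 3(a), and all distant positions belong to $\mathcal R_D$. Hence the region that $\mathcal B$ encloses around the target lies in $\mathcal R_A$, and the exterior lies in $\mathcal R_D$.

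### B. Security Strategies

Let $F_0$ denote the initial value of $F$.

**Theorem 1 (Defender win).** *From any state in $\mathcal R_D$, the following strategy wins for the defender:*

- *use $v=v^*$ while $N>0$;*
- *move straight to the target once $N\le0$.*

*Proof.* By Lemma 1(a), we may assume that initially $N\ge0$ and $F_0<0$. Suppose that no capture occurs. Up to the first time with $N=0$, Lemma 2 gives $F\le F_0<0$, so $a\ne0$ by Lemma 3(a). This time is finite, because Lemma 3(a),(b) give

$$\tfrac{d}{dt}|d|^2=2\nu\,d\cdot v^*\le-2\nu c\tan\beta .$$

At that time $\alpha<\beta$, by Lemma 4(a). The defender now needs exactly $|a|$ more units of time. The attacker can arrive by then only through the straight race, which ends in capture by Lemma 4(b). ∎

On the capture circle, $p=\sigma z^\perp$ is tangent to the circle. The attacker keeps $R=1$ by playing

$$u=\nu v+\kappa p, \tag{7}$$

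where $\kappa$ is the unique positive number that makes $|u|=1$. Then $\dot z=\kappa p$ and $\kappa\ge1-\nu$. Because $|\dot y|=|\dot z|$, equation (4) becomes

$$\dot F=\kappa-q\cdot\dot y\ge0 . \tag{8}$$

**Theorem 2 (Attacker win).** *From any state in $\mathcal R_A$, the following strategy wins for the attacker:*

- *(Phase I) use $u=u^*$ while the state is blocked and $R>1$;*
- *(Phase II) once $R=1$, use (7) while the state is blocked;*
- *(Phase III) once the state is not blocked, move straight to the target.*

*Proof.* By Lemma 1(b), we may assume that the initial state is blocked. Let $[0,t_1)$ be the maximal interval on which the state is blocked and $N>0$. No capture occurs on this interval. By Lemma 1(c), Lemma 2 and (8), the state stays in

$$K=\{N\ge0,\ F\ge F_0,\ \text{and (2) holds}\}.$$

The conditions $F\ge F_0>0$ and $R\le1+2|a|$ exclude $a=0$, so $K$ is closed.

Suppose that $t_1<\infty$. The state at time $t_1$ lies in $K$, so Lemma 4(c) rules out $N=0$. This state therefore has $N>0$ and is not blocked, and Lemma 1(b) gives the win. It remains to show that neither of the first two phases lasts forever within $K$.

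In Phase II, (5) gives $\dot\psi\le\kappa/Y-\kappa\le-(1-\nu)^2$. Since $\psi\ge0$, this phase is finite.

For Phase I, let $x$ be $y$ or $z$. By (1), $\sigma\,x\times n\ge0$, and hence

$$n\cdot e(x)=\sin\big(\angle(x,n)-\vartheta(|x|)\big).$$

On $K$, the bound $y\cdot n\ge1$ gives $n\cdot q\le0$. The bound $z\cdot n<1$ gives $n\cdot p>0$ unless $z=-n$. In that exceptional case $n\cdot p=0$ and $y=Yn$, so $n\cdot q<0$. Thus $n\cdot u^*>0$ throughout $K$, for each allowed $\sigma$.

It follows that $|a|$ decreases during Phase I, and the state stays in the compact set $K\cap\{|a|\le|a(0)|\}$. There the rate of decrease $n\cdot u^*$ has a positive lower bound. So Phase I is finite as well. ∎

### C. Singular Surface

Theorems 1 and 2 allow either choice of $\sigma$ on the singular surface $\psi=\pi$, however often the play returns there. The headings jump across this surface, however, and a discontinuous feedback may fail to generate a play. Two standard regularizations remove this difficulty. We use Carathéodory's theorem [9, Ch. 2]: the equation $\dot x=f(t,x)$ has a local solution if $f$ is bounded, measurable in $t$, and continuous in $x$.

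**Proposition 1.** *Fix an initial state in a player's winning region. For small $\epsilon>0$, that player's strategy can be changed on $\{\psi\ge\pi-\epsilon\}$ so that it still wins and generates a play against every control of the opponent.*

*Proof.* *Defender.* Replace $\sigma$ by $k\sigma$ in $p$ and $q$, where $k(\psi)=\min\{1,(\pi-\psi)/\epsilon\}$, and head along $\nu p-q$. In the proof of Lemma 3(b), this only multiplies the discarded sine term by $k$. That bound therefore survives, and it shows that $\nu p-q\ne0$.

We now have $|q|^2-|p|^2=(1-k^2)(R^{-2}-Y^{-2})\ge0$. By (3), the function $F_\epsilon=F+\int_0^\psi(1-k)$ satisfies

$$\dot F_\epsilon=p\cdot\dot z-q\cdot\dot y\le|p-\nu q|-|\nu p-q|\le0 .$$

Hence $F\le F_0+\epsilon<0$, and the proof of Theorem 1 applies. By Lemma 3(a), $\psi$ stays away from $0$. For $\psi>0$ the feedback is continuous (set $g'=0$ below $1$), so a play exists.

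*Attacker.* Keep $\sigma$ until the angle $\tilde\psi$ from $z$ to $y$, measured in the sense $\sigma$, reaches $\pi+\epsilon$, and then reverse $\sigma$. Reversals cannot accumulate, since $\tilde\psi$ is Lipschitz between them and must grow by $2\epsilon$. Also $\psi\neq0$ on $K$, by (1) and (2). So a play exists.

Let $\tilde F\le F$ be $F$ with $\tilde\psi$ in place of $\psi$. It obeys (4) and (8) between reversals and jumps upward at each one. Thus $F\ge F_0$ still holds, and the Phase-II estimate applies to $\tilde\psi$. When $\tilde\psi>\pi$, equation (1) places $n$ within $\epsilon$ of both $\hat y$ and $-\hat z$. Then $m\,n\cdot u^*\ge\nu\sin\beta-2\epsilon>0$, so Phase I is still finite. ∎

## VI. Comparison with the Original Construction

The proofs above do not depend on this section. Its purpose is to show that Theorems 1 and 2 are Theorems 3 and 4 of [6].

In [6], Phase II takes place in $\Omega\cap\{R=1\}$, with coordinates $\rho=|d|$ and $\theta=\angle(d,z)$. The attacker keeps its distance and circles toward larger $\theta$, which is the control (7). The defender minimizes $\dot\theta/|\dot\rho|$ subject to $\dot\rho<0$. Phase-I headings come from extending both players' Phase-II paths backward along their tangents, as far as the singular surface.

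The *envelope barrier* $\mathcal B_E$ consists of the Phase-II trajectories that end on $\mathcal C$, together with their extensions. The *natural barrier* is $\mathcal B_N=\{N=0,\ \alpha\ge\beta\}\cup\mathcal C$.

**Remark 1.** In [6], the natural barrier and the defender's switching rule are printed with $|d|/\nu$ in place of $(|d|-r)/\nu$. This correction is necessary. For $\nu=1/2$, $r=1$, $d=(2,0)$ and $a=(-3,0)$, the printed formula predicts an attacker win. Yet the defender finishes at time $2$, and the attacker needs time $3$.

We also fix two signs. The ratio is printed as $\dot\theta/\dot\rho$, although $\dot\rho<0$. For the attacker's direction of travel we follow the text of [6], since the displayed formula there takes the sign from the defender's heading.

**Proposition 2.** *Wherever this construction prescribes headings, they are $u^*$ and $v^*$. Moreover, $\mathcal B=\mathcal B_N\cup\mathcal B_E$.*

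*Proof.* Under the pair $(u^*,v^*)$,

$$\dot z=\kappa p,\qquad \dot y=\kappa q,\qquad \kappa=(1-\nu^2)/m . \tag{9}$$

In this motion $y$ runs along a tangent to the unit circle, while $z$ runs along a tangent and then along the circle. The value of $F$ is constant, and $\psi$ decreases by (5).

*Headings.* On $R=1$ write $F=f(\rho,\theta)$. Moving $a$ with velocity $p$ and holding $d$ fixed shows that $f_\theta=(p-\nu q)\cdot p>0$. For $\dot\rho<0$, inequality (8) therefore reads $\dot\theta/|\dot\rho|\ge f_\rho/f_\theta$. Equality means $\dot y=\kappa q$, which by (1) and (9) holds exactly for $v=v^*$. This heading has $\dot\rho<0$ by Lemma 3(b). So $v^*$ is the unique minimizer, and (7) then gives $u=u^*$.

The backward extensions move $z$ and $y$ along rays on which $p$ and $q$ are constant. Hence the Phase-I headings are also $u^*$ and $v^*$.

*Barrier.* Lemma 4 gives $\mathcal B\cap\{N=0\}=\mathcal B_N$. Along (9), $F$ is constant, and $\dot N=\nu(\hat d\cdot v^*+n\cdot u^*)\le0$ by Lemma 3(c). Both $F$ and $N$ vanish on $\mathcal C$, so $\mathcal B_E\subseteq\mathcal B$.

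Conversely, let $N>0$ and $F=0$. Moving along $q$, the point $y$ first meets the circle of radius $1/\nu$ after a distance $L=\sqrt{Y^2-1}-\tan\beta$. Call the meeting point $b/\nu$. The angle from $z$ to $b$ in the sense $\sigma$ is $\omega=\psi+\vartheta(Y)-\beta\ge0$, and $F=0$ says that $L=g(R)+\omega$.

Suppose that $\omega\le\vartheta(R)$. Then $z\cdot b\ge1$, so $|y-b/\nu|=L=\ell_b(z)\le|z-b|$. Applying (3) to $(a,(d+b)/\nu)$ gives $|d+b|\le\nu|a|$, which contradicts $N>0$.

Hence $\omega>\vartheta(R)$, and $L$ is the length of the tangent and arc leading from $z$ to $b$. The motion (9) thus enters Phase II and reaches $(z,y)=(b,b/\nu)$, a state of $\mathcal C$. So the initial state lies in $\mathcal B_E$. ∎

For fixed $\sigma$, the headings $u^*$ and $v^*$ are continuous up to $R=1$. The smooth junction assumed in [6, Conjecture 1] is therefore automatic for the motion (9).

As an example, take $\nu=1/2$, $d=(\rho,0)$ and $a=(\rho+1,0)$. Then

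$$N=\frac{\rho-3}{2},\qquad F=g\!\left(\frac{3\rho-1}{2}\right)-\pi-g(2).$$

At $\rho=3.5$ the attacker has the shorter straight-line time, but $F\approx-0.54$, so the defender wins by blocking. At $\rho=4$ we have $F\approx0.19$, and the attacker wins.

## VII. Conclusion

In the variables $z=a-d$ and $y=\nu a-d/\nu$, point-target defense with a slow defender becomes a race between two equally fast points outside a disk. The function $F$ measures the lead in this race, and each player can keep it from moving in the opponent's favor. This yields the barrier and the security strategies of [6] in closed form, with the corrections of Remark 1, and proves that the strategies win in finite time.
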